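\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bQ}{\bar{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Flow-Level Backlog of Wireless Networks: Order-Optimal Separation of Window Flow Control and Packet Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Back-pressure scheduling with logarithmic weights of the MAC-layer queues is known to stabilize a wireless network with file arrivals under general window flow control. At load $1-\epsilon$, however, the known backlog bound is exponential in $1/\epsilon$. In this paper, we ask what separating the two layers must cost in heavy traffic. We consider networks with fixed routes and finitely many schedules, i.i.d.\ file arrivals with finite variance, and file sizes with bounded mean residual life. We show that back-pressure with weights $q^\alpha$ has mean backlog $O(1/\epsilon)$, the optimal order, under every non-anticipating flow control whose ingress windows lie between $1$ and $W$. The small exponent $\alpha$ depends on the network, on $W$ and on the file sizes, but not on the load. With a single bottleneck and bounded third moments, the mean workload is asymptotically the smallest that any policy can achieve. For logarithmic weights, we prove polynomial bounds that allow unbounded windows and heavy-tailed files. The main tool is a Lyapunov function for whose gradient the MAC-layer schedule is exactly optimal. The constants in our bounds are very large.
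\end{abstract}

\section{Introduction}
A wireless scheduler is judged by the loads it can carry and by the backlog it needs to carry them. When all queue lengths are known, the \textit{back-pressure} algorithm of Tassiulas and Ephremides \cite{TE} does well on both counts. It stabilizes every load inside the capacity region, and at a fraction $1-\epsilon$ of capacity its mean backlog is $O(1/\epsilon)$. If there is a single bottleneck, it also minimizes the workload as $\epsilon\to0$ \cite{Stolyar,DL,ES}.

In practice, traffic arrives as files, and most packets of a file wait at the Transport layer, where the scheduler cannot see them. Flow-level stability was first established in this setting for $\alpha$-fair congestion control, e.g., \cite{LSS,MS}. Ghaderi, Ji and Srikant \cite{GJS} showed that the two layers can be separated: if the scheduler uses logarithms of the MAC-layer queues, then any ingress window control with windows between one and a constant is stable. The reason is that the MAC-layer queues are within a constant factor of the expected backlogs, and the logarithm turns this factor into an additive error in the weights.

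This argument gives little control over the backlog. The additive error must be absorbed by a drift of $\epsilon$ times the weights, so the resulting bound is $\exp(O(1/\epsilon))$. With weights $q^\alpha$, the error is a fixed fraction of the weights, and the argument does not even give stability near capacity. It is therefore natural to suspect that separation is expensive in heavy traffic. \textit{We show that one back-pressure rule recovers both heavy-traffic guarantees of full queue information, simultaneously for all the window controls considered in \cite{GJS}.} More precisely, for any network with fixed routes and finitely many schedules, we prove the following.
\begin{itemize}
\item For bounded, non-anticipating windows and file sizes with bounded mean residual life, weights $q^\alpha$ with a small, load-independent $\alpha$ give mean backlog $O(1/\epsilon)$. A weight function that needs no tuning loses at most a polylogarithmic factor, in probability (Theorem \ref{th:main} and Corollary \ref{cor}).
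\item If there is also a single bottleneck and arrivals have bounded third moments, the weights $q^\alpha$ attain the optimal heavy-traffic constant for the workload (Theorem \ref{th:ht}).
\item With logarithmic weights, it suffices that each file waiting at a source keeps one packet in its ingress queue. On every sample path, the peak backlog is then at most a polynomial in that of the best offline schedule (Theorem \ref{th:path}). For i.i.d.\ traffic whose file sizes have a moment of order greater than one, the number of files is polynomial in $1/\epsilon$, in probability (Theorem \ref{th:heavy}).
\end{itemize}
The constants are explicit but very large. Theorem \ref{th:lower} shows that, in the sample-path bound, they cannot be polynomial in the link rates for any scheduler that is a function of the current MAC-layer queues.

We now comment on related work. Weights $q^\alpha$ have been studied with exact queue lengths in, e.g., \cite{Stolyar,SW}. Max weight scheduling is known to tolerate errors that become negligible relative to the queues, such as those caused by infrequent reports \cite{ESP}. Here the error is a large factor at every scale, and it may be chosen adversarially. Sample-path bounds for linear weights and exact queue lengths appear in \cite{LJA,STG}, and \cite{XZ} studies how memory can compensate for noisy queue information.

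Our proof borrows an idea from chemical reaction networks. Logarithmic back-pressure with constant-factor errors resembles a toric differential inclusion \cite{Craciun}. The recent proof of persistence for weakly reversible networks \cite{OAI} uses finitely many affine functions whose active slope approximates the vector of exponents, within a tolerance that depends on the slope; see also \cite{Peng}. Proposition \ref{prop} is an explicit version of that device for general weight functions, and we prove it in full. The use of rational rounding to preserve the optimal solutions of an integer problem goes back to \cite{FT}.

Section \ref{sec:model} presents the model and Section \ref{sec:alg} the scheduling algorithm. Section \ref{sec:main} states and proves the heavy-traffic results. Section \ref{sec:general} treats general traffic, and Section \ref{sec:concl} concludes. Three lemmas are proved in the appendices.

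\section{System Model}\label{sec:model}
We write $\|\cdot\|$ for the maximum norm and $|\cdot|_1$ for the $\ell_1$ norm. Inequalities, scalar functions and the addition of a scalar act on vectors componentwise.

\subsection*{Model of wireless network}
Time is slotted, and routes are fixed and acyclic. Each node has a MAC-layer queue for each destination that it serves. We number these queues $1,\dots,n$ and let $q_i(t)$ be the length of queue $i$ at the start of slot $t$. A packet sent from queue $i$ joins queue $\nu(i)$, where $\nu(i)=0$ means that it is delivered. We set $q_0\equiv0$.

A \textit{schedule} $z\in\mathbb{Z}_+^n$ allows $z_i$ packets to be sent from queue $i$. The set $\cZ$ of feasible schedules is finite, contains the unit vectors, and is closed under decreasing entries. Let
$$H:=4\max_{z\in\cZ}|z|_1 .$$

\subsection*{Model of Transport and MAC layers}
Each file arrives at the Transport layer of its source and feeds one MAC-layer queue, called its \textit{ingress queue}. In each slot, packets are transmitted first, new files arrive next, and the congestion controller then injects packets into the ingress queues. The network is empty at time $0$.

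The controller and the order of service within each queue may be randomized and may depend on the history. We always assume that the controller is \textit{non-stalling}: at the start of each slot, every file with packets at the Transport layer has at least one packet in its ingress queue. In particular, there are at most $|q(t)|_1$ unfinished files. The stochastic results use one or both of the following assumptions.
\begin{itemize}
\item[(A1)] Files are of finitely many types. The numbers of new files, by type and ingress queue, are i.i.d.\ over time, and their total $a(t)$ has a finite second moment. Given these numbers, file sizes are independent, with finite-mean distributions determined by the types. No decision depends on future arrivals.
\item[(A2)] There are constants $\bar S$ and $W$ with the following properties. The size $S$ of a file of any type satisfies $\E[S-k\mid S>k]\le\bar S$ whenever $k\in\mathbb{Z}_+$ and $\PP(S>k)>0$. No file has more than $W$ packets in its ingress queue. Decisions are \textit{non-anticipating}: if $\tau$ packets of a file have left its ingress queue, decisions depend on its size only through $\min\{S,\tau+W+1\}$.
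\end{itemize}
These assumptions cover the mixtures of geometric sizes and the window controls of \cite{GJS}. They also cover bounded sizes.

\subsection*{Routing and queue dynamics}
The \textit{backlog} $Q_i(t)$ is $q_i(t)$ plus the number of Transport-layer packets waiting to enter queue $i$. A schedule $z$ has the net departure vector $s(z)$, where $s_i(z)=z_i-\sum_{j:\nu(j)=i}z_j$. Let $\cS=\{s(z):z\in\cZ\}$. Then $\cS\subset\mathbb{Z}^n$, and $|s-s'|_1\le H$ for all $s,s'\in\cS$. If $A(t)$ counts the packets in new files and $s(t)\in\cS$ is the realized net departure vector, then
$$Q(t+1)=Q(t)-s(t)+A(t).$$

Under (A1), the load is $\rho=\E A(t)$. The capacity region is $\cC=\{\rho\ge0:\rho\le\mu\text{ for some }\mu\in\mathrm{Co}(\cS)\}$. Define $h(r):=\max_{s\in\cS}\ip{r}{s}$. For $r\ge0$ and $\rho\in(1-\epsilon)\cC$,
\begin{equation}\label{eq:slack}
\ip{r}{\rho}-h(r)\le-\epsilon h(r)\le-\epsilon\|r\|/n .
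\end{equation}
For the second inequality, write $r_i$ as the sum of at most $n$ differences $r_j-r_{\nu(j)}$ along the route from $i$, with $r_0=0$. Each difference is the value of a unit schedule.

Finally, $\E_T[X]:=\frac1T\sum_{t=0}^{T-1}\E X(t)$ denotes the time-averaged expectation, and $\PP_T$ the corresponding probability.

\section{Description of Scheduling Algorithm}\label{sec:alg}
A \textit{weight function} is a continuous, strictly increasing, concave and unbounded function $g$ on $[0,\infty)$ with $g(0)=0$. Such a function is subadditive. In each slot, the scheduler does the following.
\begin{itemize}
\item It finds $z\in\cZ$ maximizing $\sum_i z_i\bigl(g(q_i)-g(q_{\nu(i)})\bigr)=\ip{s(z)}{g(q)}$, with ties broken arbitrarily.
\item It sends $\min\{z_i,q_i\}$ packets from each queue $i$.
\end{itemize}
This is the algorithm of \cite{GJS}, with a wider choice of $g$.

Let $\cS(q)$ be the set of net departure vectors that the algorithm can produce from the MAC-layer queues $q$. Service is lost only at queues shorter than $H$, so
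\begin{equation}\label{eq:approx}
\ip{s'-s}{g(q)}\le Hg(H)\qquad\text{for all }s\in\cS(q),\ s'\in\cS .
\end{equation}
The following constants depend only on the network:
\begin{equation}\label{eq:const}
N:=8H,\qquad \delta:=N^{-2^n},\qquad M:=2n/\delta .
\end{equation}
Note that $N\ge32$, $\delta<10^{-3}$ and $M>8n$.

\section{System Backlog}\label{sec:main}
Under (A1) and (A2), let $\cF_t$ be generated by everything on which the transmissions in slot $t$ may depend. This consists of the earlier arrivals and their types, the truncated sizes in (A2), and all randomization used so far. As in \cite{GJS}, we work with the expected backlog $\bQ(t):=\E[Q(t)\mid\cF_t]$. Our first main result is the following.

\begin{theorem}\label{th:main}
Assume (A1) and (A2), and let $K=W+\bar S$. Suppose that
\begin{equation}\label{eq:flat}
\limsup_{y\to\infty}\frac{g(MKy)}{g(y)}<1+\delta ,
\end{equation}
and define $\varphi(y):=g^{-1}(\delta g(y))$. Then, for every $\epsilon\in(0,1)$, every $\rho\in(1-\epsilon)\cC$ and every $T$,
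$$\E_T\bigl[\varphi(\|\bQ\|)\bigr]\le\frac{8nK^2\,\E(a(t)+H)^2}{\epsilon}+C_0 ,$$
where $C_0$ depends only on $n$, $H$, $K$ and $g$.
\end{theorem}

\begin{corollary}\label{cor}
Assume (A1) and (A2) with fixed $W$ and $\bar S$, and let $\epsilon\to0$ with $\rho\in(1-\epsilon)\cC$ and $\E a(t)^2$ bounded. The following bounds are uniform in $T$, in the controller and in the order of service.
\begin{itemize}
\item[(i)] If $g(y)=y^\alpha$ with $0<\alpha<\alpha_0:=\log(1+\delta)/\log(MK)$, then $\E_T|Q|_1=O(1/\epsilon)$.
\item[(ii)] If $g(y)=\log(1+y)$, then $\|\bQ\|=O(\epsilon^{-1/\delta})$ in $\PP_T$-probability.
\item[(iii)] Let $\alpha(y)=1/\log\log(e^e+y)$. Let $g(y)=y$ for $y\le1$, and $g(y)=\exp\int_1^y\alpha(u)\,du/u$ for $y>1$. Then, for every network and all $W$ and $\bar S$, we have $\|\bQ\|=O\bigl(\epsilon^{-1}(\log\frac1\epsilon)^{\log(1/\delta)}\bigr)$ in $\PP_T$-probability.
\end{itemize}
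\end{corollary}
\begin{proof}
In (i), $\varphi(y)=\delta^{1/\alpha}y$ and $\E|Q|_1=\E|\bQ|_1\le n\E\|\bQ\|$. In (ii), $\varphi(y)=(1+y)^\delta-1$. In (iii), $g$ is concave because $\alpha(y)$ and $g(y)/y$ are nonincreasing, and \eqref{eq:flat} holds because $\alpha(y)\to0$. Also, $g(\lambda y)\le\lambda^{\alpha(y)}g(y)$ for $\lambda\le1$, so $\varphi(y)\ge\delta^{1/\alpha(y)}y$. Parts (ii) and (iii) now follow from Markov's inequality.
\end{proof}

To see that the order in (i) is optimal, we recall the classical single-server bound. Suppose that $\pi\ge0$, $h(\pi)=1$ and $\ip{\pi}{\rho}=1-\epsilon$. Define the \textit{workload} $w(t):=\ip{\pi}{Q(t)}$, and let $\varsigma^2:=\mathrm{Var}\ip{\pi}{A(t)}$. Under any policy, $w(t+1)\ge(w(t)-1)^++\ip{\pi}{A(t)}$. Hence $w$ dominates the Lindley recursion with increments $X=\ip{\pi}{A}-1$. The stationary mean of this recursion is $(\E X^2-\E I^2)/(2\epsilon)$, where the idleness $I$ has mean $\epsilon$ \cite{Kingman}. Since $0\le I\le1$,
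\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\E_T[w]\ge\frac{\varsigma^2}{2\epsilon}-\frac12 .
\end{equation}
This holds even for policies that see all backlogs and all future arrivals.

We say that $\rho^*\in\cC$ has a \textit{single bottleneck} $\pi$ if $\pi\ge0$, $h(\pi)=1$, and the vectors $r\ge0$ with $\ip{r}{\rho^*}=h(r)$ are exactly the nonnegative multiples of $\pi$. This is the usual complete resource pooling condition. In a single-hop network, it holds when $\rho^*>0$ lies in the relative interior of a facet of $\cC$.

\begin{theorem}\label{th:ht}
Let $\rho^*$ have a single bottleneck $\pi$. Consider systems with loads $(1-\epsilon)\rho^*$ that satisfy (A1) and (A2) with the same $W$ and $\bar S$, and with $\E a(t)^3$ bounded. Let $g(y)=y^\alpha$ with $0<\alpha<\alpha_0$. Then, for all small $\epsilon$,
$$\limsup_{T\to\infty}\E_T[w]\le\frac{\varsigma^2}{2\epsilon}+\frac{C}{\sqrt\epsilon},$$
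where $C$ does not depend on $\epsilon$, on the controller or on the order of service.
\end{theorem}

\begin{remark}
If $\varsigma$ stays bounded away from zero, this bound matches \eqref{eq:lower} to first order. The controller can distort each observed queue by a large factor, yet it has no first-order effect on the mean workload.
\end{remark}

The remainder of this section proves the two theorems.

\subsection*{State of the system}
The Transport layer enters the proofs only through the next lemma, which adapts the expected-backlog argument of \cite{GJS}.

\begin{lemma}\label{lem:state}
Under (A1) and (A2), with $K=W+\bar S$,
$$q(t)\le\bQ(t)\le Kq(t),\qquad \E[\bQ(t+1)-\bQ(t)\mid\cF_t]=\rho-s(t),$$
and $|\bQ(t+1)-\bQ(t)|_1\le K(a(t)+H)$.
\end{lemma}

\subsection*{A key proposition}
The usual Lyapunov function has gradient $g(\bQ)$, and the MAC-layer schedule is only approximately optimal for this vector. We replace it by a nearby rational vector with a small denominator. By integrality, a schedule that is nearly optimal for such a vector is exactly optimal. The difficulty is to choose the rounding so that it is still a gradient.

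We work at one scale of weights at a time. For $K\ge1$, call $R>0$ a \textit{$K$-admissible scale} if
\begin{equation}\label{eq:adm}
g(H)\le\delta R,\qquad\text{and}\qquad g(MKy)\le g(y)+\delta R\ \text{ whenever }g(y)\le R .
\end{equation}
Given such an $R$, let $f(u):=g^{-1}(Ru)$ for $u\ge0$, let $f(u):=0$ for $u<0$, and let $\sigma:=f(\delta)$. Then
\begin{equation}\label{eq:growth}
f(u+\delta)\ge Mf(u)\qquad\text{for all }u\le1 .
\end{equation}

\begin{proposition}\label{prop}
Let $R$ be $K$-admissible. There are a finite set $\Lambda\subset[0,1]^n$ containing $0$, and offsets $c_r\ge0$, such that
$$V(x):=\max_{r\in\Lambda}\bigl(\ip{r}{x}-c_r\bigr)$$
has the following properties for $x\ge0$.
\begin{itemize}
\item[(i)] $0\le V(x)\le n\|x\|$. If $\|x\|\ge f(1/3)$, then $V(x)\ge\|x\|/8$.
\item[(ii)] Suppose that $\|x\|\le f(1)$, $q-\sigma\le x\le Kq+\sigma$ and $s\in\cS(q)$. Then every $r$ that is \emph{active} at $x$, i.e., attains the maximum, satisfies
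$$\ip{r}{s}=h(r)\qquad\text{and}\qquad\|r\|\ge g(\|x\|)/R-1/16 .$$
\end{itemize}
\end{proposition}

\begin{proof}
\textit{Construction.} Let $N_k:=N^{2^{n-k}}$ for $1\le k\le n$. For rationals $1\ge r_1\ge\dots\ge r_n\ge0$, let $D_k$ be the least common denominator of $r_1,\dots,r_k$. In this proof, set $r_0=1$ and $D_0=1$. Call $r$ a \textit{chain} if $D_k\le N_kD_{k-1}$ for every $k$. For a chain, define
$$e_k:=\frac1{N_kD_k},\qquad c_r:=\sum_{k=1}^nf(r_k-e_k).$$
Let $\Lambda$ consist of all permutations of chains, each with the offset of its chain. Since $N_1\cdots N_{k-1}N_k^2=1/\delta$ and $N_{k+1}\cdots N_n=N_k/N$, every chain satisfies
\begin{equation}\label{eq:den}
\frac1{N_k^2D_{k-1}}\ge\delta,\qquad e_k\le\frac1{ND_n},\qquad\delta\le\frac1{ND_n}.
\end{equation}

\textit{Part (i).} The zero chain has offset $0$, and all slopes lie in $[0,1]^n$. This gives the first two bounds. The chain $(1/4,\dots,1/4)$ has offset at most $nf(1/4)\le nf(1/3)/M\le f(1/3)/8$, which gives the third.

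\textit{Active slopes are close to the weights.} Let $p=g(x)/R\in[0,1]^n$, so that $x=f(p)$, and let $r$ be active at $x$. We cannot have $x_i>x_j$ and $r_i<r_j$, since exchanging $r_i$ and $r_j$ would increase the value. We may therefore order the coordinates so that both $x$ and $r$ are nonincreasing. We claim that
\begin{equation}\label{eq:close}
|p_k-r_k|\le e_k+\delta\qquad\text{for all }k .
\end{equation}

Suppose first that $p_k<r_k-e_k-\delta$. Replace $r_k,\dots,r_n$ by zeros. The result is a chain, and the inner product with $x$ falls by at most $nx_k$. The offset falls by at least $f(r_k-e_k)>f(p_k+\delta)\ge Mx_k\ge nx_k$. This contradicts the activity of $r$.

We prove $p_k\le r_k+e_k+\delta$ by induction on $k$. Suppose that $r_k=r_{k-1}$. If $k=1$, then $p_1\le1=r_1$. If $k>1$, then $D_k=D_{k-1}$, so $e_k\ge e_{k-1}$, and the bound follows from $p_k\le p_{k-1}$.

Now suppose that $r_k<r_{k-1}$. Write $D_{k-1}r_k=j/d$ in lowest terms, so that $d=D_k/D_{k-1}\le N_k$. Let $j'/d'$ be the next larger reduced fraction with denominator at most $N_k$. Consecutive Farey fractions satisfy $j'/d'-j/d=1/(dd')$ and $d+d'>N_k$ \cite[Theorems 28 and 30]{HW}. Put
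$$r'=\frac{j'}{d'D_{k-1}},\qquad e'=\frac1{N_kd'D_{k-1}} .$$
Since $D_{k-1}r_{k-1}$ is an integer larger than $j/d$, we have $r'\le r_{k-1}$. Thus $(r_1,\dots,r_{k-1},r',\dots,r')$ is a chain. Each of its last $n-k+1$ offset terms is at most $f(r'-e')$. By \eqref{eq:den},
$$\delta\le r'-r_k=\frac{1/d+1/d'}{(d+d')D_{k-1}}<e_k+e' .$$
If $p_k>r_k+e_k+\delta$, then $x_k>0$ and $p_k>r'-e'+\delta$, so $x_k\ge Mf(r'-e')$ by \eqref{eq:growth}. Passing to the new chain raises the inner product by at least $\delta x_k$. It raises the offset by at most $nf(r'-e')\le\delta x_k/2$. This is again a contradiction, and \eqref{eq:close} is proved.

\textit{Part (ii).} By \eqref{eq:den} and \eqref{eq:close}, $\|p-r\|\le2/(ND_n)\le1/16$. This gives the bound on $\|r\|$.

Next, we show that $\|g(x)-g(q)\|\le2\delta R$. If $x_i\ge q_i$, then $g(q_i)\le R$, and $g(x_i)\le g(Kq_i)+g(\sigma)\le g(q_i)+2\delta R$ by \eqref{eq:adm}. If $x_i<q_i$, then $g(q_i)\le g(x_i)+g(\sigma)=g(x_i)+\delta R$.

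Combining these estimates with \eqref{eq:approx}, we obtain, for every $s'\in\cS$,
$$\ip{s'-s}{r}\le H\delta+2H\delta+\frac{2H}{ND_n}\le\frac{5H}{ND_n}<\frac1{D_n}.$$
The left-hand side is an integer multiple of $1/D_n$, so it is at most zero. Hence $\ip{r}{s}=h(r)$.
\end{proof}

\subsection*{Lyapunov analysis}
Truncating $V$ and averaging it over a cube of side $\sigma$ gives a smooth function that varies only at the scale $R$.

\begin{lemma}\label{lem:smooth}
For every $K$-admissible $R$, there is a differentiable function $F\ge0$ on $\RR_+^n$ with the following properties.
\begin{itemize}
\item[(i)] $\nabla F(x)\in[0,1]^n$ and $\|\nabla F(x)-\nabla F(y)\|\le|x-y|_1/\sigma$.
\item[(ii)] $F(x)=0$ if $g(\|x\|)\le R/4$, and $\nabla F(x)=0$ unless $R/4<g(\|x\|)<R$.
\item[(iii)] If $q\le x\le Kq$, $s\in\cS(q)$ and $\rho\in(1-\epsilon)\cC$, then
$$\ip{\nabla F(x)}{\rho-s}\le-\frac{\epsilon}{4n}\,\mathbf{1}\{0.4R\le g(\|x\|)\le0.8R\}.$$
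\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{eq:flat}, there is a $y_0\ge H$ such that $g(MKy)\le(1+\delta)g(y)$ for all $y\ge y_0$. Hence every $R\ge R_0:=g(MKy_0)/\delta$ is $K$-admissible. Let $F_k$ and $\sigma_k$ belong to the scale $R_k=2^kR_0$, and define
$$L(x):=\sum_{k\ge0}\sigma_kF_k(x).$$
By Lemma \ref{lem:smooth}(ii), the sum is locally finite, $L(0)=0$, and at most two of the gradients $\nabla F_k$ are nonzero at any point. Part (i) then gives $\|\nabla L(x)-\nabla L(y)\|\le4|x-y|_1$. Therefore,
\begin{equation}\label{eq:taylor}
L(y)\le L(x)+\ip{\nabla L(x)}{y-x}+2|y-x|_1^2 .
\end{equation}

Let $x=\bQ(t)$. By Lemmas \ref{lem:state} and \ref{lem:smooth}(iii), every term of $\ip{\nabla L(x)}{\rho-s(t)}$ is nonpositive. If $g(\|x\|)\ge0.4R_0$, then $0.4R_k\le g(\|x\|)\le0.8R_k$ for some $k$, and for this $k$ we have $\sigma_k\ge\varphi(\|x\|)$. Otherwise, $\varphi(\|x\|)\le\sigma_0$. In both cases, \eqref{eq:taylor} and Lemma \ref{lem:state} give
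$$\E\bigl[L(\bQ(t+1))-L(\bQ(t))\mid\cF_t\bigr]\le-\frac{\epsilon}{4n}\bigl(\varphi(\|\bQ(t)\|)-\sigma_0\bigr)+2K^2\,\E(a(t)+H)^2 .$$
Take expectations, sum over $t<T$, and use $L\ge0$. This proves the theorem with $C_0=\sigma_0$.
\end{proof}

\subsection*{Heavy-traffic optimality}
We follow the drift method of \cite{ES}. Let $u(t):=1-\ip{\pi}{s(t)}$ be the unused capacity of the bottleneck, which is nonnegative and bounded. With exact queue information, the state collapses to a line. Here the controller can push the state away from that line, and we show instead that it stays near a cone in which no capacity is lost at large backlogs.

\begin{lemma}\label{lem:ssc}
Under the assumptions of Theorem \ref{th:ht}, there are a function $\Psi\ge0$ and a constant $C$, independent of $\epsilon$, of the controller and of the order of service, such that
\begin{itemize}
\item[(i)] $\|\bQ(t)\|\le C\bigl(1+\Psi(\bQ(t))\bigr)$ whenever $u(t)>0$;
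\item[(ii)] $\limsup_{T\to\infty}\E_T[\Psi(\bQ)^2]\le C$ for all small $\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:ht}]
We have $w(t+1)=w(t)+Y(t)+u(t)-\epsilon$, where $Y(t)=\ip{\pi}{A(t)}-(1-\epsilon)$. The variable $Y(t)$ has mean zero and variance $\varsigma^2$, and it is independent of $(w(t),u(t))$. In particular, $\E_T[u]=\epsilon+\E w(T)/T$.

The workload falls by at most one per slot. Thus, if $\E w(T)\ge2\zeta T$ for some $\zeta\in(0,1)$, then $\E_{2T}[w]\ge\zeta^2T/2$. Since $\E_{2T}[w]$ is bounded by Corollary \ref{cor}(i), it follows that $\E w(T)/T\to0$. Hence $\E_T[u]\to\epsilon$.

Squaring the recursion, taking expectations and summing over $t<T$ gives
$$2\epsilon\,\E_T[w]\le\varsigma^2+2\,\E_T[wu]+\E_T[(u-\epsilon)^2].$$
Because $u$ is bounded, the last term is $O(\epsilon)$ as $T\to\infty$. Since $u(t)$ is $\cF_t$-measurable, Lemma \ref{lem:ssc}(i) and the Cauchy--Schwarz inequality give
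$$\E_T[wu]=\E_T[\ip{\pi}{\bQ}u]\le C\,\E_T\bigl[(1+\Psi(\bQ))^2\bigr]^{1/2}\,\E_T[u^2]^{1/2}.$$
By Lemma \ref{lem:ssc}(ii), the right-hand side is $O(\sqrt\epsilon)$ as $T\to\infty$. Dividing by $2\epsilon$ completes the proof.
\end{proof}

\section{General Traffic and Unbounded Windows}\label{sec:general}
In this section we drop (A2). The controller need only be non-stalling. It may use unbounded windows, and both it and the order of service may depend on the sizes of the files present.

\subsection{Arbitrary Arrival Sequences}
Fix an arrival sequence and a horizon $T$. Let $\OPT$ be the smallest value of $\max_{t\le T}\|Q^\circ(t)\|$ over the backlog processes $Q^\circ$ of all offline policies without congestion control.

\begin{theorem}\label{th:path}
For every arrival sequence, every non-stalling controller and every order of service, the following bounds hold for all $t\le T$.
\begin{itemize}
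\item[(i)] If $g(y)=\log(1+y)$, then $\|Q(t)\|\le\bigl(M(\OPT+H)\bigr)^{1/\delta}$.
\item[(ii)] If all files have at most $B$ packets and $g(y)=y^\alpha$ with $0<\alpha\le\log(1+\delta)/\log(MB)$, then $\|Q(t)\|\le\delta^{-1/\alpha}(\OPT+H)$.
\end{itemize}
\end{theorem}

\begin{remark}
No spare capacity is assumed. If any policy can keep the backlog bounded, even at a load on the boundary of $\cC$, then logarithmic back-pressure does so under every non-stalling controller.
\end{remark}

\begin{proof}
A new file is counted in full in $Q^\circ$ at the start of the next slot. Thus, in (i), all files arriving before slot $T$ have at most $B:=\OPT+H$ packets. In both cases, the non-stalling property gives $q(t)\le Q(t)\le Bq(t)$.

Take $R=\delta^{-1}\log(MB)$ in (i), and $R=g(\OPT+H)/\delta$ in (ii). Then $R$ is $B$-admissible and $\sigma\ge\OPT+H$. It suffices to show that $\|Q(t)\|\le f(1)$.

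Let $Q^\circ$ attain $\OPT$, with net departure vectors $s^\circ(t)\in\cS$. Define $y(t):=Q(t)-Q^\circ(t)+\OPT$. Then $Q(t)\le y(t)\le Q(t)+\OPT$, and the arrivals cancel:
$$y(t+1)-y(t)=s^\circ(t)-s(t).$$
It follows that $q(t)-\sigma\le y(t+1)\le Bq(t)+\sigma$.

We show by induction that $V(y(t))\le n\sigma$. This holds at $t=0$. If it holds at $t$, then $\|y(t)\|<f(1/3)$, since otherwise $V(y(t))\ge f(1/3)/8\ge M\sigma/8>n\sigma$. Hence $\|y(t+1)\|\le f(1/3)+\sigma\le f(1)$. For $r$ active at $y(t+1)$, Proposition \ref{prop}(ii) gives
$$V(y(t+1))-V(y(t))\le\ip{r}{s^\circ(t)-s(t)}=\ip{r}{s^\circ(t)}-h(r)\le0 .$$
This completes the induction, and $\|Q(t)\|\le\|y(t)\|<f(1/3)$ for all $t\le T$.
\end{proof}

\subsection{Heavy-Tailed Files}
When file sizes have infinite variance, the mean backlog can be infinite under every policy. We therefore bound the MAC-layer queues, and with them the number of files.

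\begin{theorem}\label{th:heavy}
Assume (A1), and suppose that $\E S^{1+\beta}<\infty$ for every type, where $0<\beta\le1$. Let $g(y)=\log(1+y)$ and $\rho\in(1-\epsilon)\cC$. Then, for every non-stalling controller, every order of service, every $T$ and every $y\ge1$,
$$\PP_T\bigl(\|q\|\ge y\bigr)\le C\epsilon^{-1}y^{-2\beta\delta}.$$
The constant $C$ depends only on the network, on $\beta$, and on bounds for $\E a(t)^2$ and $\E S^{1+\beta}$.
\end{theorem}

\begin{proof}
For large $R$, let $K=e^{\delta R}/M\ge1$. Then $R$ is $K$-admissible and $\sigma\ge K$. Call a file \textit{short} if it has at most $K$ packets, and \textit{long} otherwise. Let $x_i(t)$ be $q_i(t)$ plus the number of Transport-layer packets of short files waiting for queue $i$. Then $q\le x\le Kq$, and
$$x(t+1)=x(t)-s(t)+A'(t)+J(t).$$
Here $A'(t)$ counts the packets in new short files, and $J(t)\ge0$ counts the packets of long files injected in slot $t$. Each packet is injected only once, so the moment assumptions give
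$$\E|A'(t)|_1^2\le CK^{1-\beta},\qquad\E_T|J|_1\le CK^{-\beta}.$$

By Lemma \ref{lem:smooth}(i),
$$F(x(t+1))\le F(x(t))+\ip{\nabla F(x(t))}{A'(t)-s(t)}+\frac{|A'(t)-s(t)|_1^2}{2\sigma}+|J(t)|_1 .$$
The vector $A'(t)$ is independent of $(x(t),s(t))$ and has mean at most $\rho$, and $\nabla F\ge0$. Take expectations, apply Lemma \ref{lem:smooth}(iii), and sum over $t<T$. Since $F(0)=0$ and $F\ge0$,
$$\PP_T\bigl(0.4R\le g(\|x\|)\le0.8R\bigr)\le C\epsilon^{-1}e^{-\beta\delta R}.$$

Now $g(\|q\|)\le g(\|x\|)\le g(\|q\|)+\delta R$, so the same bound holds for the event $0.4R\le g(\|q\|)\le0.7R$. Summing over the scales $R=2.5\,(7/4)^k\log(1+y)$, $k\ge0$, proves the claim for large $y$. Increasing $C$ covers the remaining values of $y$.
\end{proof}

\subsection{A Lower Bound on the Constants}
Large constants in Theorem \ref{th:path} are not peculiar to back-pressure. Consider two single-hop queues whose schedules are the nonnegative integer vectors dominated by one of
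$$z^j=8\,(j,\ m^2+1-j^2),\qquad j=1,\dots,m .$$
Here $H=O(m^2)$. When $\OPT\le8m^2$, Theorem \ref{th:path}(i) bounds the backlog by $\exp(O(m^8\log m))$.

\begin{theorem}\label{th:lower}
In this network, consider any scheduler whose service vector is a deterministic function of the current MAC-layer queues. There are arrivals of eight-packet files with $\OPT\le8m^2$ for every horizon, a non-stalling controller and an order of service under which $\sup_t\|Q(t)\|\ge2^{\sqrt m-1}$.
\end{theorem}

\begin{proof}
Let input $j$ bring $z^j_i/8$ files to queue $i$ in every slot. Serving $z^j$ in every slot shows that $\OPT\le8m^2$. Suppose that the scheduler keeps $\|Q\|\le X$ for all these inputs, all non-stalling controllers and all orders of service.

Fix $j$. The vector $z^j$ is the unique maximizer of $\ip{(2j,1)}{z}$ over $\cZ$. Hence the bounded integer $\ip{(2j,1)}{Q}$ never decreases, and it increases unless exactly $z^j$ is served. Choose a reachable state in which it is largest. From this state on, $z^j$ is served in every slot, whatever the controller and the order of service are, and $Q$ stays equal to some $Q^*$.

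From this state, let the controller inject only the packets required to avoid stalling. First serve files with two or more MAC-layer packets, until none remain. Then $q_i$ equals the number of files at queue $i$. From then on, serve the oldest files first. Each later file waits with eight packets and is then served in eight consecutive slots, so its remaining size averages at least $4.5$ over its stay. The stays are bounded, and therefore the long-run average of $q_i$ is at most $Q_i^*/4.5$. Thus $q_i>Q_i^*/2$ in at most a fraction $4/9$ of the slots, and in some slot $q\le Q^*/2$.

Just before that slot, the controller could instead raise each $q_i$ to the power of two in $(Q_i^*/2,Q_i^*]$. So the scheduler maps some pair of powers of two, each at most $X$, to $z^j$. This holds for every $j$, and hence $(1+\log_2X)^2\ge m$.
\end{proof}

\section{Conclusions}\label{sec:concl}
On a fixed network with finitely many schedules, and under (A1) and (A2), window flow control can be designed separately from scheduling without losing the optimal order of the backlog. With a single bottleneck and bounded third moments, the optimal workload constant is retained as well. Logarithmic weights give polynomial guarantees under much weaker assumptions.

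These are scaling results. The number $\delta$ is doubly exponentially small in the number of queues, so the bounds are not useful numerically. We do not know its best possible value for conflict-graph models. Our results also concern centralized scheduling only, and we make no claim about CSMA implementations.

\appendices
\section{Proof of Lemma \ref{lem:state}}
Decisions use only the truncated sizes, and the truncation level of each file is nondecreasing in time. Hence, given $\cF_t$, the size of each file has the distribution of its type, conditioned only on its own current truncated value.

Consider a file of which $\tau$ packets have left the ingress queue. Its contribution to $\bQ$ at that queue is $\E[S-\tau\mid\cF_t]$. If $S\le\tau+W$, this is known and is at most $W$. Otherwise it equals $W+\E[S-\tau-W\mid S>\tau+W]\le K$. If the file has no packet in its ingress queue, the contribution is zero, because the controller is non-stalling. Each relayed packet contributes one to its current queue. Thus $\bQ\le Kq$. Also, $\bQ\ge q$, because $Q\ge q$ and $q(t)$ is $\cF_t$-measurable.

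Since $s(t)$ is $\cF_t$-measurable, the tower property gives
$$\E[\bQ(t+1)\mid\cF_t]=\E[Q(t+1)\mid\cF_t]=\bQ(t)-s(t)+\rho .$$

In one slot, $\tau$ changes for at most $H/4$ files, and the contribution of each changes by at most $K$. The contributions of the other existing files do not change. Each new file adds at most $K$, and the numbers of relayed packets change by at most $H/2$ in total. The sum of these changes is at most $K(a(t)+H)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:smooth}}
Let $v_-=nf(1/3)$ and $v_+=f(1)/8$, so that $0<v_-<v_+$ by \eqref{eq:growth}. Proposition \ref{prop}(i) shows that, for $y\ge0$,
\begin{equation}\label{eq:shell}
v_-<V(y)<v_+\quad\Longrightarrow\quad f(1/3)<\|y\|<f(1).
\end{equation}
With $U$ uniform on $[0,1]^n$, define
$$G:=\min\{(V-v_-)^+,\,v_+-v_-\},\qquad F(x):=\E\,G(x+\sigma U).$$
The function $G$ is Lipschitz and piecewise affine. At almost every $y$, its gradient is the active slope if $v_-<V(y)<v_+$, and is zero otherwise. Moreover, $\nabla F(x)=\E\,\nabla G(x+\sigma U)$. The laws of $x+\sigma U$ and $y+\sigma U$ differ by at most $|x-y|_1/\sigma$ in total variation. This proves (i).

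Now let $y=x+\sigma U$. Then $g(\|x\|)\le g(\|y\|)\le g(\|x\|)+\delta R$. If $g(\|x\|)\le R/4$, then $V(y)\le n\|y\|\le v_-$, so $F(x)=0$. The rest of (ii) follows from \eqref{eq:shell}.

For (iii), suppose that $v_-<V(y)<v_+$. By \eqref{eq:shell} and Proposition \ref{prop}(ii), the active slope $r$ satisfies $\ip{r}{s}=h(r)$ and $\|r\|\ge1/3-1/16>1/4$. Then \eqref{eq:slack} gives $\ip{r}{\rho-s}\le-\epsilon/(4n)$. Finally, if $0.4R\le g(\|x\|)\le0.8R$, this case occurs for every value of $U$, because \eqref{eq:growth} and $M>8n$ give
$$v_-<f(0.4)/8\le V(y)\le nf(0.8+\delta)<v_+ .$$
Averaging over $U$ proves (iii). \hfill$\square$

\section{Proof of Lemma \ref{lem:ssc}}
\textit{A homogeneous version of $V$.} For $g(y)=y^\alpha$ with $\alpha<\alpha_0$, every $R\ge g(H)/\delta$ is $K$-admissible. Fix $R=g(H)/\delta$, together with its $f$, $\sigma$ and $V$. For $\lambda\ge1$, the construction at the scale $\lambda^\alpha R$ multiplies $f$, $\sigma$ and all offsets by $\lambda$.

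Fix $v\in(v_-,v_+)$, and define
$$\mathcal{A}:=\Bigl\{\frac{r}{c_r+v}:r\in\Lambda\Bigr\},\qquad P(y):=\max_{\ell\in\mathcal{A}}\ip{\ell}{y}.$$
For nonzero $y\ge0$, the number $\lambda=P(y)$ is positive and satisfies $V(y/\lambda)=v$. The maximizers of $P$ at $y$ correspond to the slopes active at $y/\lambda$. By \eqref{eq:shell}, $\|y\|<\lambda f(1)$.

Let $\eta=\sigma/(2f(1))<1/2$, and write $x=\bQ(t)$. Suppose that $\|x\|\ge2f(1)$, $y\ge0$ and $\|y-x\|\le\eta\|x\|$. Then $\lambda>\|x\|/(2f(1))\ge1$ and $\|y-x\|\le\lambda\sigma$. Proposition \ref{prop}(ii), at the scale $\lambda^\alpha R$, gives
\begin{equation}\label{eq:cone}
\ip{\ell}{s(t)}=h(\ell)\qquad\text{for every maximizer $\ell$ of $P$ at $y$}.
\end{equation}

Let $\ell^*$ be the largest nonnegative multiple of $\pi$ in $\mathcal{A}$; it exists because $0\in\mathcal{A}$. Define
$$\Psi(y):=P(y)-\ip{\ell^*}{y}\ge0,\qquad\Gamma:=\{y\ge0:\Psi(y)=0\}.$$

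\textit{Part (i).} We may assume that $\|x\|\ge2f(1)$. Suppose that some $y\in\Gamma$ is within $\eta\|x\|$ of $x$. Then $\ell^*$ is a maximizer at $y$, and $\ell^*\ne0$ because $P(y)>0$. So \eqref{eq:cone} gives $u(t)=0$.

Hence $u(t)>0$ implies that $x/\|x\|$ is at distance at least $\eta$ from the closed cone $\Gamma$. On the compact set of such nonnegative unit vectors, $\Psi$ has a positive minimum. Homogeneity gives $\|x\|\le C\Psi(x)$.

\textit{Part (ii).} The set $\mathcal{A}$ is finite and the bottleneck is unique. Thus there is a $\kappa>0$ such that $\ip{\ell}{\rho^*}\le h(\ell)-\kappa$ for every $\ell\in\mathcal{A}$ that is not a multiple of $\pi$.

For a constant $\theta>0$, let $\tilde\Psi(x):=\E\,\Psi(x+\theta U)$. As in Appendix B, $|\tilde\Psi-\Psi|\le C_1\theta$ and $\nabla\tilde\Psi$ is $(C_1/\theta)$-Lipschitz, where $C_1$ does not depend on $\theta$.

Suppose that $\tilde\Psi(x)$ exceeds a sufficiently large constant, which depends on $\theta$. Then $\|x\|\ge\max\{2f(1),\theta/\eta\}$, and $\Psi>0$ throughout the cube $x+[0,\theta]^n$. At any point of this cube, a maximizer $\ell$ satisfies \eqref{eq:cone} and is not a multiple of $\pi$. Since $\ip{\ell^*}{s(t)}\le h(\ell^*)=\ip{\ell^*}{\rho^*}$,
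$$\ip{\ell-\ell^*}{\rho-s(t)}\le-\kappa+\epsilon h(\ell^*).$$
By Lemma \ref{lem:state}, the conditional drift of $\tilde\Psi(\bQ(t))$ is then at most $-\kappa+\epsilon h(\ell^*)+C_2/\theta$, where $C_2$ does not depend on $\theta$ or $\epsilon$. Fix $\theta$ so large that this is at most $-\kappa/2$ for all small $\epsilon$.

By Lemma \ref{lem:state} again, the increments of $\psi(t):=\tilde\Psi(\bQ(t))$ have uniformly bounded conditional third absolute moments. Expanding the cube, we obtain in every state
$$\E\bigl[\psi(t+1)^3-\psi(t)^3\mid\cF_t\bigr]\le-\tfrac32\kappa\,\psi(t)^2+C_3(1+\psi(t))\le-\kappa\,\psi(t)^2+C_4 .$$
Summing over $t<T$ gives $\limsup_T\E_T[\psi^2]\le C_4/\kappa$. Since $\Psi\le\tilde\Psi+C_1\theta$, part (ii) follows. \hfill$\square$

\end{document}
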